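\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\DD}{\mathcal{D}}
\DeclareMathOperator{\rank}{rank}
\begin{document}

\title{Fundamental Limits of Coded Caching:\\ The Exact Tradeoff for Distinct Demands under Sum Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vijith Kumar, Rai and Jacob found one new memory rate pair for the $(K,K)$ cache network with distinct demands, and asked for an extension to all cache sizes and other numbers of files. For $N\le K$ and demands in which every file is requested, we construct a scheme between every two consecutive corner points of Maddah-Ali and Niesen. For $N=K$ it beats uncoded placement at every non-integer cache size $M<K-1$. We prove a matching lower bound, for arbitrary delivery, among \emph{sum placements}, in which a user stores the same linear function of each file and any function of the sum of the files. For $N=K$ this gives the whole tradeoff of that class, a polygon with $2K$ corners on the hyperbola $(M+1)(R+1)=K+1$. A second construction serves all demands. It improves on the small cache scheme of G\'omez-Vilardeb\'o for all $K\ge N\ge3$, and it contains the $(3,3)$ point found by Cao and Xu by computer search. For $N=K$ and $M\le 1$ it completes the exact tradeoff of a dual class of linear schemes. We do not determine the tradeoff of unrestricted schemes. For $N=K$, distinct demands and $M\ge5K/6$, we show that our corner points are within a factor $1+3/(5K)$ of it.
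\end{abstract}

\section{Introduction}
In the $(N,K)$ cache network of Maddah-Ali and Niesen \cite{mn}, a server holds files $W_1,\dots,W_N$, independent and uniform in $\FF^F$ for a finite field $\FF$. Before the requests are known, user $k$ stores a function $Z_k$ of the files, of size at most $M$ files. Given a demand $\mathbf d=(d_1,\dots,d_K)$, the server broadcasts $X_{\mathbf d}$, of size at most $R$ files, and user $k$ must recover $W_{d_k}$ without error from $(Z_k,X_{\mathbf d})$. The field and the length $F$ are part of the design, and entropies are measured in files. We take $2\le N\le K$ and write $\DD$ for the set of demands in which every file is requested. For $N=K$ these are the distinct demands.

The scheme of \cite{mn} achieves the pairs
\begin{equation}\label{eq:P}
P_t=\Big(\frac{Nt}{K},\ \frac{K-t}{t+1}\Big),\qquad 0\le t\le K .
\end{equation}
For $t\ge K-N$, these pairs and the segments between them are optimal under uncoded placement \cite{wan,yma}. Several coded placements do better for small caches \cite{chen,amiri,tianchen,gv,cao}. For large caches and distinct demands, Vijith Kumar, Rai and Jacob \cite{vrj} found the optimal pair $(K-1-\frac1K,\frac1{K-1})$. They closed by asking for schemes and matching bounds for general $(N,K)$ and all $M\in[0,N]$. Their later paper \cite{vrj2} extends this one point to $(K+1)/2\le N\le K$ for the demands $\DD$. The restriction on demands matters: when all demands must be served, the $(3,3)$ network obeys $2M+3R\ge5$ \cite{tian}, which excludes the point of \cite{vrj}. Table~\ref{tab} lists these schemes.

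\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|}
\hline
Scheme & Demands & Memory rate pairs\\ \hline
Maddah-Ali and Niesen \cite{mn} & all & $P_t$, $0\le t\le K$\\ \hline
Chen et al.\ \cite{chen} & all & $\big(\frac1K,\,N-\frac NK\big)$\\ \hline
Amiri and G\"und\"uz \cite{amiri} & all & $\big(\frac{N-1}K,\,N-\frac{N^2}{2K}\big)$\\ \hline
Tian and Chen \cite{tianchen} & all & $\big(\frac{t[(N-1)t+K-N]}{K(K-1)},\,N-\frac{Nt}K\big)$, $0\le t\le K$\\ \hline
G\'omez-Vilardeb\'o \cite{gv} & all & $P'_q=\big(\frac N{Kq},\,N-\frac{N(N+1)}{K(q+1)}\big)$, $1\le q\le N$\\ \hline
Cao and Xu \cite{cao} & all & $\big(\frac35,\frac32\big)$ for $N=K=3$\\ \hline
Vijith Kumar et al.\ \cite{vrj,vrj2} & $\DD$ & $\big(\frac{NK(K-2)+1}{K(K-1)},\,\frac1{K-1}\big)$\\ \hline
\end{tabular}
\medskip
\caption{Earlier schemes for $N\le K$.}\label{tab}
\end{table}

We show that the points of \cite{vrj} and \cite{cao} belong to two families, which are transposes of each other when $N=K$. Each family is then optimal in a class of placements. Let $S=W_1+\dots+W_N$.
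\begin{itemize}
\item A \emph{sum placement} has $Z_k=\big(A_kW_1,\dots,A_kW_N,\,g_k(S)\big)$, where $A_k$ is any matrix and $g_k$ is any function. The placements of \cite{mn,chen,vrj,vrj2} are of this form.
\item A \emph{slice placement} cuts each file $W_n$ into a common slice $W_n^0$ and equally long private slices $W_n^1,\dots,W_n^K$. It has $Z_k=\sum_n(E_nW_n^k+E'_nW_n^0)$, with matrices that do not depend on $k$. The placements of \cite{chen,gv} are of this form.
\end{itemize}
Both classes are closed under memory sharing over a fixed field. Our results are as follows.
\begin{enumerate}
\item For the demands $\DD$, a sum placement achieves a pair $Q_t$ between $P_{t-1}$ and $P_t$ for every $1\le t\le K-1$ (Theorem~\ref{th:first}). It lies strictly below the segment $P_{t-1}P_t$ when $2N>K+1$.
\item For all demands, a slice placement achieves a pair strictly below the segment $P'_sP'_{s+1}$ for every $1\le s\le N-2$ (Theorem~\ref{th:second}).
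\item For the demands $\DD$ and arbitrary delivery, we find the exact tradeoff of sum placements at every cache size when $N=K$, and from $Q_{K-N+1}$ onwards when $(K+1)/2\le N<K$ (Theorem~\ref{th:sum}). For $N=K$ and $M\ge\sqrt K$, the same tradeoff holds for all linear placements that are unchanged by relabelling the files (Theorem~\ref{th:sym}).
\item For $N=K$, $M\le1$, all demands and linear delivery, we find the exact tradeoff of slice placements (Theorem~\ref{th:slice}).
\item For $N=K$, distinct demands and $M\ge5K/6$, we bound the rate of every scheme from below, within a factor $1+3/(5K)$ of our corner points (Theorem~\ref{th:all}).
\end{enumerate}
The exact results thus restrict the placement. The problem of \cite{vrj} for unrestricted placements remains open.

Several ingredients come from earlier work. The signs of our exterior products are those used for linear function retrieval in \cite{lfr}, and the first placement is related to the MDS coded placement for offline users in \cite{hotplug}. The weights for repeated requests follow \cite{vrj2}. The role of one common subfile per file in the point of \cite{cao} is noted in \cite{tun}. Lemmas~\ref{lem:window} and \ref{lem:count} adapt the argument behind Theorem~4 of Yu, Maddah-Ali and Avestimehr \cite{factor2}. The new step in the converse is to run that argument a second time, with one user removed and the sum $S$ revealed. Lemma~\ref{lem:dual} is in the spirit of the minrank description of index codes \cite{minrank} and the reversal of linear network codes \cite{koetter}.

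Section II works out the $(4,4)$ network. Section III gives the two schemes, Section IV gives the lower bounds, and Section V concludes.

\section{The $(4,4)$ Cache Network}
Take binary files $A,B,C,D$ of 12 bits, cut into four layers of three bits. User $i$ plays a special role in layer $i$. We describe layer 4, whose bits are $A_1,A_2,A_3$ and so on.

For $k\le3$, user $k$ stores $A_k,B_k,C_k,D_k$. User 4 stores the parities
\[
A_1+A_2+A_3,\quad B_1+B_2+B_3,\quad C_1+C_2+C_3,\quad D_1+D_2+D_3,
\]
and the sums $S_k=A_k+B_k+C_k+D_k$ for $k=1,2$. These also determine $S_3$. Over the four layers each user stores $3\cdot4+6=18$ bits, so $M=3/2$.

For the demand $(A,B,C,D)$ the server sends
\[
A_2+B_1,\qquad A_3+C_1,\qquad B_3+C_2 .
\]
Users 1, 2 and 3 decode as in \cite{mn}. User 4 adds the first two packets to $A_1+A_2+A_3$ and obtains $A_1+B_1+C_1$, which gives $D_1$ when added to $S_1$. It finds $D_2$ and $D_3$ in the same way. The placement is symmetric in the files, so every distinct demand is served with $R=1$. Uncoded placement needs $R=13/12$ at this cache size.

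In each layer, then, the packets meant for three users also serve the fourth. Theorem~\ref{th:sum} will show that for distinct demands the exact tradeoff of sum placements is the polygon through
\[
(0,4),\ (\tfrac14,3),\ (1,\tfrac32),\ (\tfrac32,1),\ (2,\tfrac23),\ (\tfrac{11}4,\tfrac13),\ (3,\tfrac14),\ (4,0).
\]
Our second scheme adds the pairs $(\frac4{11},\frac83)$ and $(\frac23,2)$, which serve all demands.

\section{Two New Coding Schemes}
We write $[m]=\{1,\dots,m\}$. Let $U_m$ be the space of dimension $m-1$ spanned by vectors $u_1,\dots,u_m$ with $\sum_k u_k=0$. Any $m-1$ of these vectors form a basis. The exterior power $\Lambda^pU_m$ has dimension $\binom{m-1}p$. The map $\omega\mapsto u_k\wedge\omega$ on it has rank $\binom{m-2}p$ and a kernel of dimension $\binom{m-2}{p-1}$. For a linear functional $\phi$, the contraction $\iota_\phi$ lowers the degree by one and satisfies
\begin{equation}\label{eq:cartan}
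u\wedge\iota_\phi\omega+\iota_\phi(u\wedge\omega)=\phi(u)\,\omega .
\end{equation}

\subsection{A sum placement for the demands $\DD$}
Fix $1\le t\le K-1$, and put $p=K-t$ and $U=U_K$. Each file $W_n$ is cut into $K$ layers $W_{n,i}\in\Lambda^pU$, $i\in[K]$, so that $F=K\binom{K-1}p$.

In the placement phase, user $k$ stores $u_k\wedge W_{n,i}$ for all $n$ and $i$. It also stores $S_k=\sum_nW_{n,k}$. Since $u_k\wedge S_k$ is already known to it, this costs only $\binom{K-2}{p-1}$ further symbols. Hence
\[
M=\frac{NK\binom{K-2}p+\binom{K-2}{p-1}}{K\binom{K-1}p}=\frac{N(t-1)}{K-1}+\frac{K-t}{K(K-1)} .
\]

In the delivery phase, fix $\mathbf d\in\DD$ and a layer $i$. Choose nonzero weights $c_k$, $k\ne i$, so that
\[
\sigma_n=\sum_{k\ne i:\,d_k=n}c_k
\]
equals $1$ for $n\neq d_i$ and differs from $1$ for $n=d_i$. If $N=K$, take all $c_k=1$. Otherwise use a field with at least three elements. In such a field each nonzero element is a sum of any prescribed positive number of nonzero elements. The sum $\sigma_n$ is nonempty for $n\ne d_i$, so it can be made $1$. The sum $\sigma_{d_i}$ is either empty or can be given a value outside $\{0,1\}$.

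Define functionals $\phi_n$ on the basis $\{u_k\}_{k\ne i}$ by $\phi_n(u_k)=c_k$ if $d_k=n$, and $\phi_n(u_k)=0$ otherwise. Then $\phi_n(u_i)=-\sigma_n$. For this layer the server sends
\[
X^i=\sum_n\iota_{\phi_n}W_{n,i}\in\Lambda^{p-1}U .
\]
The rate is $\binom{K-1}{p-1}/\binom{K-1}p=(K-t)/t$.

By \eqref{eq:cartan}, user $k$ can compute
\[
u_k\wedge X^i+\sum_n\iota_{\phi_n}(u_k\wedge W_{n,i})=\sum_n\phi_n(u_k)W_{n,i}.
\]
For $k\ne i$ this is $c_kW_{d_k,i}$. For $k=i$ it is $-\sum_n\sigma_nW_{n,i}$, and adding $S_i$ leaves $(1-\sigma_{d_i})W_{d_i,i}$. Every user therefore recovers every layer of its file. This proves the following.

\begin{theorem}\label{th:first}
For $2\le N\le K$, $1\le t\le K-1$ and the demands $\DD$, a linear scheme with sum placement achieves
\[
Q_t=\Big(\frac{N(t-1)}{K-1}+\frac{K-t}{K(K-1)},\ \frac{K-t}t\Big).
\]
\end{theorem}

The cache size of $Q_t$ lies strictly between those of $P_{t-1}$ and $P_t$. The point of \cite{vrj,vrj2} is $Q_{K-1}$. The same formula gives $Q_K=P_K$, a notation we use below.

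\subsection{A slice placement for all demands}
Fix $1\le s\le N-2$, and put $U=U_N$, $a=\binom{N-2}{s-1}$ and $c=\binom{N-2}s$. For each $i\in[N]$ choose a complement $\Gamma_i$ of $u_i\wedge\Lambda^{s-1}U$ in $\Lambda^sU$. It has dimension $c$.

There are $N$ layers. In layer $i$, each file $n$ has private subfiles $x_n^k\in u_n\wedge\Lambda^{s-1}U$ for $k\in[K]$, and file $i$ also has a common subfile $x^0\in\Gamma_i$. From this layer user $k$ stores
\[
\zeta_k=x^0+\sum_nx_n^k\in\Lambda^sU .
\]
Thus $F=NKa+c$, and each cache holds $N(a+c)$ symbols.

For the delivery, fix any demand $\mathbf d$ and a layer $i$. We construct a subspace $\mathcal B$ of the possible contents of the layer with the following property: on $\mathcal B$, the value $\zeta_k$ determines the subfiles of $W_{d_k}$, for every $k$. The server sends the coset of the actual contents modulo $\mathcal B$. This suffices, because two contents with the same coset and the same $\zeta_k$ differ by an element of $\mathcal B$ with $\zeta_k=0$, and so agree on $W_{d_k}$.

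Let $\mathcal R$ be the set of requested files and $\nu=|\mathcal R|$. Choose $j\in\mathcal R$, with $j=i$ if $i\in\mathcal R$. Let $U'$ be the span of $\{u_n:n\in\mathcal R\setminus\{j\}\}$, let $\{\phi_n\}$ be the dual basis of $U'$, and put $\phi_j=0$. Let $\pi:U\to U'$ be the projection that kills $u_n$ for $n\notin\mathcal R$, extended to exterior products. Consider the tuples $(y_n)_{n\in\mathcal R}$ of elements of $\Lambda^sU'$ that satisfy
\begin{equation}\label{eq:cycle}
\sum_{n\in\mathcal R}\pi(u_n)\wedge y_n=0 .
\end{equation}
They form a space of dimension at least
\[
b(\nu)=\nu\binom{\nu-1}s-\binom{\nu-1}{s+1}.
\]
For $e\in\mathcal R\setminus\{j\}$ we have $\phi_e(\pi(u_j))=-1$. Applying $\iota_{\phi_e}$ to \eqref{eq:cycle} and using \eqref{eq:cartan} therefore gives
\begin{equation}\label{eq:fix}
y_e=y_j+\sum_{n\in\mathcal R}\pi(u_n)\wedge\iota_{\phi_e}y_n .
\end{equation}
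This identity is trivially true for $e=j$ as well.

Let $\mathcal B$ consist of the contents obtained as follows.
\begin{enumerate}
\item Take a solution of \eqref{eq:cycle} and set $x_n^k=u_n\wedge\iota_{\phi_{d_k}}y_n$ for $n\in\mathcal R$ and $k\in[K]$.
\item Choose $x_n^k$ arbitrarily for $n\notin\mathcal R$ and $k\in[K]$.
\item Write $y_j=\gamma+\gamma'$ with $\gamma\in\Gamma_i$ and $\gamma'\in u_i\wedge\Lambda^{s-1}U$. Set $x^0=\gamma$ and add $\gamma'$ to every $x_i^k$.
\end{enumerate}
The projection $\pi$ kills the subfiles chosen in step 2, so \eqref{eq:fix} gives $\pi(\zeta_k)=y_{d_k}$. The subfiles of a requested file $n$ depend only on $y_n$, because step 3 changes a requested file only when $i=j$. Hence $\mathcal B$ has the required property.

The contents determine every $y_n$, and then also the choices in step 2. So $\dim\mathcal B\ge b(\nu)+(N-\nu)Ka$. For $2\le\nu\le N$, Pascal's rule gives
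\[
b(\nu)-b(\nu-1)=\nu\binom{\nu-2}{s-1}\le Ka .
\]
It follows that $\dim\mathcal B\ge b(N)$ for every demand, and at most $NF-Nb(N)$ symbols are sent in all. We have
\[
a+c=\binom{N-1}s,\qquad a=\frac s{N-1}\binom{N-1}s,\qquad b(N)=\frac{(N+1)s+1}{s+1}\binom{N-1}s,
\]
which gives the pair in the next theorem.

\begin{theorem}\label{th:second}
For $3\le N\le K$, $1\le s\le N-2$ and all demands, a linear scheme with slice placement, over any finite field, achieves
\[
Q'_s=\Big(M_s,\ N-\frac{(N+1)s+1}{s+1}M_s\Big),\qquad M_s=\frac{N(N-1)}{(NK-1)s+N-1}.
\]
This pair lies strictly below the segment joining the points $P'_s$ and $P'_{s+1}$ of \cite{gv}.
\end{theorem}
\begin{proof}
Only the comparison remains. The coordinates $\big(\frac N{KM},\frac{N-R}M\big)$ send lines to lines. In them, $P'_q$ is $\big(q,\frac{(N+1)q}{q+1}\big)$ and $Q'_s$ is $\big(s+\theta,\frac{(N+1)s+1}{s+1}\big)$, where
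\[
\theta=\frac{(K-1)s+N-1}{K(N-1)}\in(0,1).
\]
So $Q'_s$ has a lower rate than the segment exactly when $(N+1)\theta<s+2$. This holds because
\[
K(N-1)\big[s+2-(N+1)\theta\big]=(N-1-s)(2K-N-1)>0 .\qedhere
\]
\end{proof}

For $N=K=3$ this scheme achieves $(3/5,3/2)$ with $F=10$, as in \cite{cao}. For any $N=K$ the two families are
\[
Q_t=\Big(t-1+\frac tK,\ \frac{K-t}t\Big),\qquad Q'_s=\Big(\frac K{(K+1)s+1},\ \frac{Ks}{s+1}\Big).
\]
They lie on the strictly convex curve $(M+1)(R+1)=K+1$, and so do the points $P_t$ and $P'_q$. Every pair in Table~\ref{tab} lies on or above this curve. For $K\ge4$, memory sharing among the schemes of Table~\ref{tab} therefore reaches none of the pairs $Q_2,\dots,Q_{K-2}$ and $Q'_1,\dots,Q'_{K-2}$.

\section{New Lower Bounds}
For an arbitrary scheme, define
\[
z=\frac1{NK}\sum_{n,k}I(W_n;Z_k),\qquad \epsilon=\frac1K\sum_kH(Z_k)-Nz .
\]
Since the files are independent, $\epsilon\ge0$, and clearly $Nz+\epsilon\le M$. The quantity $\epsilon$ measures coding across files. It is zero when each file is encoded separately. We use two elementary inequalities:
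\begin{align}
H(X_{\mathbf d}\mid Z_k,W_{d_k})&\le R-H(W_{d_k}\mid Z_k)=R-1+I(W_{d_k};Z_k),\label{eq:I1}\\
H(Z_k\mid W_{\mathcal J})&\le H(Z_k)-\sum_{n\in\mathcal J}I(W_n;Z_k),\qquad \mathcal J\subseteq[N].\label{eq:I2}
\end{align}
The first holds because user $k$ decodes, and the second because the files are independent.

Each argument below is applied under every relabelling of the users and files, and the results are averaged. The right side of \eqref{eq:I1} then becomes $R-1+z$, and that of \eqref{eq:I2} becomes $(N-|\mathcal J|)z+\epsilon$. We write $X_{[i:t]}=(X_i,\dots,X_t)$ and $V_{[l]}=(V_1,\dots,V_l)$.

\begin{lemma}\label{lem:window}
Let $t\ge1$ and $w\ge0$. Suppose that $V_l$ is a function of $(X_i,Z_{i+l})$ for all $i\in[t]$ and $l\in[w]$. Then, for any random variable $G$,
\[
tH(V_{[w]}\mid G)\le\sum_{k=1}^tH(Z_k,X_{[k:t]}\mid G)+\sum_{l=1}^wH(Z_{t+l}\mid G,V_{[l-1]}).
\]
\end{lemma}
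\begin{proof}
The case $w=0$ is trivial. Condition on $G$ throughout, and put $h(i,l)=H(Z_{i+l}\mid X_{[i:t]},V_{[l]})$, with $X_{[t+1:t]}$ empty. For $i\in[t]$ and $l\in[w]$,
\[
h(i+1,l-1)\overset{(a)}\ge H(Z_{i+l}\mid X_{[i:t]},V_{[l-1]})\overset{(b)}=H(V_l\mid X_{[i:t]},V_{[l-1]})+h(i,l),
\]
where $(a)$ adds $X_i$ to the conditioning and $(b)$ uses the hypothesis and the chain rule. Sum over $i$ and $l$, cancel the terms $h$ that occur on both sides, and drop those left on the right. This gives
\[
\sum_{k=2}^th(k,0)+\sum_{l=1}^wh(t+1,l-1)\ge\sum_{i=1}^tH(V_{[w]}\mid X_{[i:t]})\ge tH(V_{[w]})-\sum_{i=1}^tH(X_{[i:t]}).
\]
The lemma follows, since $h(k,0)+H(X_{[k:t]})=H(Z_k,X_{[k:t]})$ and $H(X_{[1:t]})\le H(Z_1,X_{[1:t]})$.
\end{proof}

\begin{lemma}\label{lem:count}
In Lemma~\ref{lem:window}, put $L=t+w$ and suppose that:
\begin{enumerate}
\item $H(V_{[w]}\mid G)=\alpha w$ for a positive integer $\alpha$;
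\item each $X_i$ consists of $\alpha$ broadcasts, in each of which users $1,\dots,i$ request files contained in $G$;
\item after averaging, $H(Z_k\mid G,V_{[l]})\le\alpha(w-l)z+\eta$ for $0\le l\le w$.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
t(t+1)R+L(L+1)z+\frac{2L}\alpha\,\eta\ge t(2L-t+1).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:I1} and condition 2, after averaging we have $H(X_i\mid Z_k,G)\le\alpha(R-1+z)$ for $k\le i$. Also
\[
H(Z_k,X_{[k:t]}\mid G)\le H(Z_k\mid G)+\sum_{i=k}^tH(X_i\mid Z_k,G).
\]
Lemma~\ref{lem:window} therefore gives
\[
\alpha tw\le t(\alpha wz+\eta)+\alpha\binom{t+1}2(R-1+z)+\alpha\binom{w+1}2z+w\eta .
\]
Multiply by $2/\alpha$ and use $2tw+t(t+1)+w(w+1)=L(L+1)$.
\end{proof}

The first application makes no assumption on the placement.

\begin{lemma}\label{lem:A}
Every scheme for the demands $\DD$ satisfies, for $K-N+1\le t\le K$,
\begin{equation}\label{eq:A}
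t(t+1)R+K(K+1)z+2K\epsilon\ge t(2K-t+1).
\end{equation}
\end{lemma}
\begin{proof}
Take $w=K-t$, $\alpha=1$, $V_l=W_l$ and $G=(W_{w+1},\dots,W_N)$. In the demand for $X_i$, user $i+l$ requests $W_l$ for $l\in[w]$. The other $t$ users request files of $G$ and cover all of them, which is possible because $1\le N-w\le t$. By \eqref{eq:I2}, condition 3 of Lemma~\ref{lem:count} holds with $\eta=\epsilon$.
\end{proof}

Let $\ell_t(M)$ be the line through $P_{t-1}$ and $P_t$. Since $z\le(M-\epsilon)/N$, inequality \eqref{eq:A} implies
\begin{equation}\label{eq:gain}
R\ge\ell_t(M)-\frac{K(2N-K-1)}{Nt(t+1)}\,\epsilon .
\end{equation}
The scheme of Theorem~\ref{th:first} has $z=\frac{t-1}{K-1}$ and $\epsilon=\frac{K-t}{K(K-1)}$. For every $1\le t\le K-1$, substitution shows that it meets \eqref{eq:A} and \eqref{eq:gain} with equality. So $Q_t$ is strictly below $\ell_t$ when $2N>K+1$. Moreover, in the range of Lemma~\ref{lem:A}, no scheme of any kind with the same cache size and the same $\epsilon$ has a smaller rate.

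The second application shows that, in a sum placement, the sum is of no use to $K-1$ of the users.

\begin{lemma}\label{lem:B}
Every scheme with sum placement for the demands $\DD$ satisfies, for $K-N+1\le\tau\le K-1$ and for $\tau=0$,
\begin{equation}\label{eq:B}
\tau(\tau+1)R+K(K-1)z\ge\tau(2K-\tau-1).
\end{equation}
\end{lemma}
\begin{proof}
The case $\tau=0$ is trivial. Otherwise apply Lemma~\ref{lem:count} with $\tau$ in place of $t$, and with $w=K-1-\tau$, $\alpha=1$, $V_l=W_l$ and
\[
G=(S,W_{w+2},\dots,W_N).
\]
In the demand for $X_i$, user $K$ requests $W_{w+1}$ and user $i+l$ requests $W_l$ for $l\in[w]$. The other $\tau$ users request the files $W_{w+2},\dots,W_N$ and cover all of them, which is possible because $1\le N-w-1\le\tau$.

The file $W_{w+1}$ makes $G$ independent of $V_{[w]}$, so condition 1 holds. For condition 3, note that $g_k(S)$ is known from $G$ and that
\[
A_kW_{w+1}=A_kS-\sum_{n\ne w+1}A_kW_n .
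\]
Given $G$ and $V_{[l]}$, the cache $Z_k$ is thus a function of $A_kW_{l+1},\dots,A_kW_w$. Since $H(A_kW_n)\le I(W_n;Z_k)$, condition 3 holds with $\eta=0$. Now use \eqref{eq:main} with $L=K-1$.
\end{proof}

\begin{theorem}\label{th:sum}
Consider the demands $\DD$, sum placement and arbitrary delivery. If $N=K$, the exact rate memory tradeoff for $0\le M\le K$ is the polygon through
\[
P_0,\ Q_1,\ P_1,\ Q_2,\ \dots,\ Q_{K-1},\ P_{K-1},\ P_K .
\]
If $(K+1)/2\le N<K$, the exact tradeoff agrees with this polygon from $Q_{K-N+1}$ to $P_K$.
\end{theorem}
\begin{proof}
Achievability follows from Theorem~\ref{th:first}, the scheme of \cite{mn} and memory sharing. For the converse, put $\beta=2N-K-1\ge0$. Add $K-1$ times \eqref{eq:A} to $\beta$ times \eqref{eq:B}. The terms in $z$ and $\epsilon$ combine to $2K(K-1)(Nz+\epsilon)$, so
\begin{equation}\label{eq:line}
\big[(K-1)t(t+1)+\beta\tau(\tau+1)\big]R+2K(K-1)M\ge(K-1)t(2K-t+1)+\beta\tau(2K-\tau-1).
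\end{equation}
The pairs $P_j$ and $Q_t$ have $M=Nz+\epsilon$ with
\[
(R,z,\epsilon)=\Big(\frac{K-j}{j+1},\frac jK,0\Big)\quad\text{and}\quad(R,z,\epsilon)=\Big(\frac{K-t}t,\frac{t-1}{K-1},\frac{K-t}{K(K-1)}\Big),
\]
respectively. Substitution shows that
\begin{itemize}
\item \eqref{eq:A} is an equality at $P_{t-1}$, $Q_t$ and $P_t$;
\item \eqref{eq:B} with $\tau=t-1$ is an equality at $P_{t-1}$ and $Q_t$;
\item \eqref{eq:B} with $\tau=t$ is an equality at $Q_t$ and $P_t$.
\end{itemize}
Hence \eqref{eq:line} with $\tau=t$ is the line $Q_tP_t$, and it is valid for $K-N+1\le t\le K-1$. With $\tau=t-1$ it is the line $P_{t-1}Q_t$, valid for $K-N+2\le t\le K$ and also for $t=1$ when $N=K$. These lines contain all the stated segments.
\end{proof}

For $N=K$ the two families of lines are
\begin{align}
t(t+1)R+KM&\ge t(2K-t), &&1\le t\le K-1,\label{eq:typeI}\\
t^2R+KM&\ge(2t-1)K-t(t-1), &&1\le t\le K.\label{eq:typeII}
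\end{align}
The bound of \cite{vrj} is \eqref{eq:typeI} with $t=K-1$.

Sum placements arise naturally from symmetry. Call a linear placement \emph{file symmetric} if the space of linear forms stored by each user is unchanged when the files are permuted.

\begin{theorem}\label{th:sym}
For $N=K$, distinct demands, arbitrary delivery and $\sqrt K\le M\le K$, the polygon of Theorem~\ref{th:sum} is also the exact tradeoff of file symmetric linear placements.
\end{theorem}
\begin{proof}
The schemes that achieve the polygon are file symmetric. For the converse, fix a user $k$. Let $\mathcal A$ be the space of linear forms $f$ for which $f(W_1)-f(W_2)$ is stored. By symmetry, $f(W_n)-f(W_{n'})$ is then stored for all $n,n'$. If $\sum_nf_n(W_n)$ is stored, subtracting its image under the exchange of files $1$ and $n$ shows that $f_1-f_n\in\mathcal A$. So every stored form is $f_1(S)$ plus terms $f(W_n)$ with $f\in\mathcal A$.

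Add all these terms $f(W_n)$ to the cache. The result $\tilde Z_k$ is a sum placement, and it is a function of $(Z_k,W_n)$ for each $n$. Put $\delta_k=H(\tilde Z_k)-H(Z_k)$, and let $\delta\ge0$ be the average of the $\delta_k$. Then $H(W_n\mid Z_k)=H(W_n\mid\tilde Z_k)+\delta_k$, so \eqref{eq:I1} gives
\[
H(X_{\mathbf d}\mid\tilde Z_k,W_{d_k})\le R-\delta_k-1+I(W_{d_k};\tilde Z_k).
\]
The proofs above use $R$ only through \eqref{eq:I1}, and use $M$ only through the average cache entropy. Thus \eqref{eq:typeI} and \eqref{eq:typeII} hold for the pair $(M+\delta,R-\delta)$. When $t^2\ge K$ they therefore hold for $(M,R)$. The segments that meet $M\ge\sqrt K$ all have $t^2\ge K$.
\end{proof}

We pass to small caches by transposition.

\begin{lemma}\label{lem:dual}
Let $N=K$ and $M>0$. If a scheme with linear placement and linear delivery achieves $(M,R)$ for distinct demands, then the transposed placement achieves
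\[
T(M,R)=\Big(\frac1M,\ \frac{R+KM-K}M\Big)
\]
for distinct demands. The transpose of a slice placement is a sum placement.
\end{lemma}
\begin{proof}
Let each cache hold $m=MF$ symbols, and write $Z_k=\sum_nC_{kn}W_n$. Let $C$ be the $Km\times KF$ matrix with these blocks. We claim that a distinct demand $\mathbf d$ can be served linearly with $r$ symbols if and only if
\[
\rank(I-DC)\le r
\]
for some $KF\times Km$ matrix $D$ whose only nonzero blocks are in the positions $(d_k,k)$. Indeed, the decoders of a linear scheme can be taken linear, so $W_{d_k}$ equals $D_kZ_k$ plus a linear function of the broadcast. Then $I-DC$ factors through the broadcast. Conversely, it suffices to send a basis of the rows of $I-DC$.

The matrices $C$ and $D$ give mutually inverse maps between the kernels of $I-DC$ and $I-CD$. Hence
\[
\rank(I-D^{\mathsf T}C^{\mathsf T})=\rank(I-CD)=\rank(I-DC)+Km-KF .
\]
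Regard $C^{\mathsf T}$ as a placement of $K$ files of $m$ symbols in caches of $F$ symbols. The block pattern of $D^{\mathsf T}$ is that of the inverse permutation of $\mathbf d$, so the first statement follows. For a slice placement, user $n$ of the transposed scheme stores $E_n^{\mathsf T}$ applied to each new file, and $(E'_n)^{\mathsf T}$ applied to their sum.
\end{proof}

\begin{theorem}\label{th:slice}
Let $N=K\ge3$. For slice placement, linear delivery and $0\le M\le1$, the exact rate memory tradeoff is the polygon through
\[
(0,K),\ P'_K,\ P'_{K-1},\ Q'_{K-2},\ P'_{K-2},\ \dots,\ Q'_1,\ P'_1 .
\]
This holds both for all demands and for distinct demands.
\end{theorem}
\begin{proof}
The binary linear scheme of \cite{gv}, Theorem~\ref{th:second} and memory sharing achieve the polygon for all demands. It remains to prove the converse for distinct demands. For $M\le1/K$ it is the cut set bound $KM+R\ge K$.

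The map $T$ is an involution that sends segments to segments and preserves the order of rates at a fixed cache size. Direct calculation gives $T(P_q)=P'_q$ and $T(Q_{s+1})=Q'_s$. By Lemma~\ref{lem:dual}, a scheme below the polygon with $1/K\le M\le1$ would yield a sum placement below the polygon of Theorem~\ref{th:sum}, which is impossible.
\end{proof}

Finally, we bound what can be gained for large caches by leaving these classes.

\begin{theorem}\label{th:all}
For $N=K$, distinct demands and $5K/6\le M\le K$, every scheme, linear or not, satisfies
\[
R\ge\frac{K-M}{M+K/(2M-K)} .
\]
In particular, the rates of the pairs $P_t$ and $Q_t$ in this range are within a factor $1+3/(5K)$ of the unrestricted optimum.
\end{theorem}
\begin{proof}
Put
\[
v=\lfloor K-M\rfloor,\qquad L=K-2v,\qquad\rho=1-\frac MK,\qquad w=\lfloor\rho L\rfloor,\qquad t=L-w .
\]
Then $w\le v\le K/6$, so $1\le t\le K-3w$ and $L\ge2M-K\ge2K/3$.

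Let $V_1,\dots,V_w$ be disjoint triples of files, and let $G$ consist of the other $K-3w$ files. Let $X_i$ consist of three broadcasts. In the $j$th of them, user $i+l$ requests the $j$th file of $V_l$, users $1,\dots,i$ request distinct files of $G$, and the demand is completed to a permutation. By \eqref{eq:I2}, Lemma~\ref{lem:count} applies with $\alpha=3$ and $\eta=\epsilon$. Since $2/3\le(L+1)/K$ and $Kz+\epsilon\le M$, it gives
\[
t(t+1)R+L(L+1)(1-\rho)\ge t(2L-t+1).
\]
The resulting bound on $R$ is affine in $\rho$. It agrees with the convex function $\rho/(1-\rho+1/L)$ at $\rho=w/L$ and at $\rho=(w+1)/L$. The actual value of $\rho$ lies between these two, so
\[
R\ge\frac\rho{1-\rho+1/L}=\frac{K-M}{M+K/L}\ge\frac{K-M}{M+K/(2M-K)} .
\]
The pairs $P_t$ and $Q_t$ have rate $(K-M)/(M+1)$. This is the lower bound multiplied by
\[
1+\frac{2(K-M)}{(2M-K)(M+1)}\le1+\frac3{5K}.\qedhere
\]
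\end{proof}

\section{Conclusions}
The scheme of \cite{vrj} extends to every cache size. Its gain comes from serving one user in each layer with the packets sent for the other $K-1$. For $N=K$ and distinct demands, no sum placement can gain more. The transposed construction extends to all demands and improves on \cite{gv} for all $K\ge N\ge3$.

We have not shown that either polygon is optimal among all schemes. The first one is certainly not for $K\ge3$ and $1/K<M<1$, where the second lies below it. For $N=K$, however, the corners of both polygons lie on the hyperbola $(M+1)(R+1)=K+1$. Whether any linear scheme serving all distinct demands can go below this curve is open. A negative answer would make all these corners optimal among linear schemes.

\end{document}
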